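# A Short Proof of the Experiment Design Bounds for Cyclic and Acyclic Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of identifying a causal graph, possibly with cycles, by experiments. Mokhtarian, Salehkaleybar, Ghassami, and Kiyavash showed that the worst-case number of experiments is the size of the largest strongly connected component, up to an additive logarithmic term. They also determined how large the experiments must be. We give a short, self-contained proof of these results for both $d$-separation and $\sigma$-separation. Our algorithm keeps a supergraph of the causal graph and deletes its false edges. Its correctness follows from the local Markov property, applied first at the tail of a false edge and then at its head. The same property gives half of the lower-bound argument. The proof also yields slightly better bounds and shows that the algorithm needs only adjacency faithfulness.

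## 1 Introduction

The causal relations in a system are usually summarized by a directed graph (DG). When the system has feedback, as control loops and gene regulatory networks do, this graph has cycles. Observational data may then fail to reveal even which variables are adjacent. One must intervene, and it is natural to ask how many experiments are needed and how many variables each must target.

Mokhtarian et al. (2023) answered both questions. Let $\zeta$ be the size of the largest strongly connected component (SCC) of the causal graph. Let $\chi$ be the chromatic number of the graph of pairs that observational data cannot separate. Their main result is that $2\lceil\log_2\chi\rceil+\zeta$ experiments suffice, whereas the worst case requires $\zeta$ experiments and an experiment of size at least $\zeta-1$. They also gave a design for experiments of bounded size, which shows that size $\zeta-1$ is enough.

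Their algorithm first builds a supergraph of the causal graph and extracts the ancestor sets and SCCs from it. It then finds the parents of each variable with two different tests, one for parents inside the variable's SCC and one for parents outside it. We retain their two stages and their worst-case graph, but we carry the supergraph itself into the second stage. Our contributions are the following.

- **Upper bound.** Conditioning on the parents in the supergraph gives a single second-stage test for all edges. Each stage then follows in a few lines from the local Markov property (Lemma 1). This replaces three separate path arguments in the original proof, including its three-case analysis of parents outside the SCC.
- **Lower bounds.** We write down all separations of the worst-case graph by one formula, which is unchanged when an edge is deleted (Lemma 2). This replaces a chain of arguments by contradiction.
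- **Bounded size.** We cut a list of the variables into windows of equal length (Proposition 3). This replaces the analysis of a greedy bin-packing procedure.

Table 1 compares the bounds. Here $n$ is the number of variables, and

$$s(\chi)=\min\Big\{k\ge 0:\binom{k}{\lfloor k/2\rfloor}\ge\chi\Big\},\qquad b(n,M)=\Big\lceil \frac nM\Big\rceil\big\lceil\log_{\lceil n/M\rceil}n\big\rceil .$$

Since $\binom{2l}{l}\ge 2^l$, we have $s(\chi)\le 2\lceil\log_2\chi\rceil$.

| | Mokhtarian et al. (2023) | This paper |
|---|---|---|
| Lower bounds | number $\zeta$, size $\zeta-1$ | the same (Theorem 1) |
| Unbounded size | $2\lceil\log_2\chi\rceil+\zeta$ | $s(\chi)+\zeta$ (Theorem 2) |
| Size at most $M$ | $b(n,M)+\zeta\big(1+\lfloor\frac{n-\zeta-1}{M-\zeta+2}\rfloor\big)$ | $b(n,M)+\zeta\big(1+\lfloor\frac{n-\zeta}{M-\zeta+3}\rfloor\big)$ (Theorem 3) |

*Table 1: The original bounds and those proved here. Remark 3 compares the entries of the last row.*

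Section 2 fixes the setting and Section 3 proves the local Markov property. Sections 4, 5, and 6 prove the three theorems, without using any outside result. Section 7 discusses earlier work and Section 8 concludes.

## 2 Preliminaries and Problem Description

### 2.1 Graphs and Separation

All DGs have the same set $\mathbf V$ of $n$ vertices. They have no self-loops, but $X\to Y$ and $Y\to X$ may both be present. We write $\mathit{Pa}_{\mathcal D}(X)$ for the parents of $X$ in a DG $\mathcal D$. The *descendants* of $X$ are the vertices reachable from $X$ by a directed path, including $X$ itself. The component $\mathit{SCC}_{\mathcal D}(X)$ consists of the descendants of $X$ from which $X$ is reachable.

A *path* may traverse its edges in either direction. An interior vertex of a path is a *collider* if both of its edges on the path point into it.

**Definition 1 ($r$-separation).** Let $r\in\{d,\sigma\}$, let $X\ne Y$, and let $\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$. A path between $X$ and $Y$ is *blocked* by $\mathbf S$ if it has an interior vertex $Z$ of one of two kinds:

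- $Z$ is a collider with no descendant in $\mathbf S$;
- $Z$ is a non-collider in $\mathbf S$ and, if $r=\sigma$, some edge of the path points from $Z$ to a vertex outside the SCC of $Z$.

The set $\mathbf S$ *separates* $X$ and $Y$ if it blocks every path between them.

We fix $r$ from now on. Every argument below applies verbatim to both values.

### 2.2 Model and Experiments

The data come from a structural causal model in which each variable is a function of its parents and its own noise, and the noises are independent. The model is *simple*: every subset of its equations has a unique solution in terms of the remaining variables (Bongers et al., 2021). Its causal graph is $\mathcal G$, and $\zeta$ is the size of the largest SCC of $\mathcal G$.

An *experiment* on $\mathbf I\subseteq\mathbf V$ replaces the variables in $\mathbf I$ by independent noises of full support and returns the resulting distribution $P_{do(\mathbf I)}$. Its *size* is $|\mathbf I|$. The graph $\mathcal G_{\overline{\mathbf I}}$ of the new model is $\mathcal G$ without the edges entering $\mathbf I$.

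A path with one edge is never blocked. Therefore,

$$\text{if } Y\to X \text{ is in }\mathcal G\text{ and } X\notin\mathbf I,\text{ then no set separates }X\text{ and }Y\text{ in }\mathcal G_{\overline{\mathbf I}}. \tag{1}$$

### 2.3 Problem Description

As in Mokhtarian et al. (2023), we assume that the conditional independencies (CIs) of each $P_{do(\mathbf I)}$ are exactly the separations of $\mathcal G_{\overline{\mathbf I}}$. The cases $r=d$ and $r=\sigma$ are their Scenarios 1 and 2. An algorithm sees the CIs of the experiments it performs, and the observational distribution ($\mathbf I=\varnothing$) is free.

In particular, the algorithm knows the undirected graph $\mathcal G^{obs}$ joining the pairs that no set separates in $\mathcal G$. By (1), vertices adjacent in $\mathcal G$ are adjacent in $\mathcal G^{obs}$. We write $\chi$ for the chromatic number of $\mathcal G^{obs}$.

A collection $\mathcal I$ of experiments *identifies* $\mathcal G$ if no other DG has the same separations as $\mathcal G$ under every $\mathbf I\in\mathcal I\cup\{\varnothing\}$. If an algorithm, adaptive or not, is correct on all DGs, then the experiments it performs on $\mathcal G$ identify $\mathcal G$. Indeed, another graph giving the same answers would lead to the same output.

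## 3 The Local Markov Property in Presence of Cycles

In an acyclic graph, the parents of a variable separate it from its other non-descendants. With cycles this can fail.

**Example 1.** Take the edges $Y\to Z$, $Z\to X$, and $X\to Z$. The only parent of $X$ is $Z$, and $Y$ is not a descendant of $X$. Yet $\{Z\}$ does not block $X\to Z\leftarrow Y$.

Here a parent of $X$ is also a descendant of $X$. When this is excluded, the classical proof goes through.

**Lemma 1.** *Let $\mathcal D$ be a DG, let $X\neq Y$, and let $\mathit{Pa}_{\mathcal D}(X)\subseteq\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$. If $\mathbf S\cup\{Y\}$ contains no descendant of $X$, then $\mathbf S$ separates $X$ and $Y$ in $\mathcal D$.*

*Proof.* Consider a path from $X$ to $Y$. If it begins with $X\leftarrow Z$, then $Z\in\mathbf S$ is an interior non-collider. Since $Z$ is not a descendant of $X$, the edge $Z\to X$ leaves the SCC of $Z$. So the path is blocked.

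If it begins with an edge out of $X$, follow it as long as the edges point forward. Since $Y$ is not a descendant of $X$, we stop at a collider. This collider is a descendant of $X$, so it has no descendant in $\mathbf S$. Again the path is blocked. ∎

## 4 Lower Bounds on Number and Size of Experiments

Fix $\mathbf C\subseteq\mathbf V$ with $|\mathbf C|=c\ge2$. In this section, $\mathcal G$ has both edges between every two vertices of $\mathbf C$ and no other edges, so $\zeta=c$.

**Lemma 2.** *Let $\mathcal G'$ be $\mathcal G$ with one edge $X\to Y$ deleted. If $\mathbf C\setminus\mathbf I\ne\{Y\}$, then $\mathcal G_{\overline{\mathbf I}}$ and $\mathcal G'_{\overline{\mathbf I}}$ have the same separations.*

*Proof.* If $Y\in\mathbf I$, the two graphs are equal. Otherwise $\mathbf F=\mathbf C\setminus\mathbf I$ contains $Y$ and some other vertex $Z$. Vertices outside $\mathbf C$ are isolated. It therefore suffices to show that in either graph, for distinct $A,B\in\mathbf C$,

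$$\mathbf S\text{ separates }A\text{ and }B\iff \mathbf T:=\mathbf S\cup\{A,B\}\text{ is disjoint from }\mathbf F.$$

If $\mathbf T$ is disjoint from $\mathbf F$, then no vertex of $\mathbf T$ has a parent, and Lemma 1 applies at $A$.

Conversely, suppose that $\mathbf S$ separates $A$ and $B$. Call $W$ a *hub* if each of $A$ and $B$ is either $W$ or a parent of $W$. Then $\mathbf T$ contains no hub $W$ and no child of one:

- $W\notin\{A,B\}$, because $A$ and $B$ are not adjacent.
- Neither $W$ nor a child of $W$ is in $\mathbf S$, because $A\to W\leftarrow B$ is blocked.
- $B$ is not a child of $W$, because $A\to W\to B$ would be unblocked. The same holds for $A$.

Every vertex of $\mathbf F\setminus\{Y\}$ has all other vertices of $\mathbf C$ as parents, so it is a hub. If $Z\ne X$, then $Y$ is a child of the hub $Z$. If $Z=X$, then $X$ is a hub, so $X\notin\{A,B\}$, and this makes $Y$ a hub. Hence $\mathbf T$ is disjoint from $\mathbf F$. ∎

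**Theorem 1.** *For every $1<c\le n$ there is a DG with $\zeta=c$ such that, for either value of $r$, every collection identifying it contains at least $c$ experiments of size at least $c-1$.*

*Proof.* Take the graph $\mathcal G$ above. By Lemma 2, for each $Y\in\mathbf C$ the collection must contain a set $\mathbf I$ with $\mathbf C\setminus\mathbf I=\{Y\}$. The empty set does not qualify, as $c\ge2$. These $c$ sets are distinct, and each has at least $c-1$ elements. ∎

## 5 Unbounded-size Experiment Design

Algorithm 1 starts from any DG $\mathcal K$ containing $\mathcal G$ and tests each of its edges at most twice. In this section, $\mathcal K$ consists of both orientations of every edge of $\mathcal G^{obs}$. The collections $\mathcal I_1$ and $\mathcal I_2$ are constructed below.

> **Algorithm 1: Pruning a supergraph $\mathcal K$**
>
> **Stage 1.** For each edge $Y\to X$ of $\mathcal K$, pick $\mathbf I\in\mathcal I_1$ with $Y\in\mathbf I$ and $X\notin\mathbf I$. Keep the edge if $X$ and $Y$ are dependent in $P_{do(\mathbf I)}$. Let $\mathcal H$ be the graph of kept edges.
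>
> **Stage 2.** For each edge $Y\to X$ of $\mathcal H$, pick $\mathbf I\in\mathcal I_2$ with $\mathit{SCC}_{\mathcal H}(X)\setminus\mathbf I=\{X\}$. Output the edge if $X$ and $Y$ are dependent given $\mathit{Pa}_{\mathcal H}(X)\setminus\{Y\}$ in $P_{do(\mathbf I)}$.

Both stages have $X\notin\mathbf I$, so by (1) every edge of $\mathcal G$ is kept and output. We only have to deal with the false edges.

### 5.1 Stage 1: Pruning at the Tail

**Lemma 3.** *The graphs $\mathcal H$ and $\mathcal G$ have the same SCCs.*

*Proof.* When $Y\to X$ is tested in Stage 1, $Y$ has no parents in $\mathcal G_{\overline{\mathbf I}}$. By Lemma 1 at $Y$ with $\mathbf S=\varnothing$, the edge is kept only if $X$ is a descendant of $Y$ in $\mathcal G_{\overline{\mathbf I}}$, and hence in $\mathcal G$. As $\mathcal H$ contains $\mathcal G$, the two graphs have the same descendant sets. ∎

**Proposition 1.** *There is a collection $\mathcal I_1$ of at most $s(\chi)$ sets in which every choice required by Stage 1 can be made.*

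*Proof.* Put $s=s(\chi)$. Color $\mathcal G^{obs}$ properly, using subsets of $\{1,\dots,s\}$ of size $\lfloor s/2\rfloor$ as the colors. Let the $j$-th set consist of the vertices whose color contains $j$. Adjacent vertices $Y$ and $X$ have distinct colors of equal size, so some $j$ lies in the color of $Y$ but not in that of $X$. ∎

### 5.2 Stage 2: Pruning at the Head

**Lemma 4.** *Stage 2 outputs no edge outside $\mathcal G$.*

*Proof.* Consider the test of an edge $Y\to X$ that is not in $\mathcal G$. The conditioning set $\mathit{Pa}_{\mathcal H}(X)\setminus\{Y\}$ contains all parents of $X$ in $\mathcal G_{\overline{\mathbf I}}$. Moreover, no $W\in\mathit{Pa}_{\mathcal H}(X)$ is a descendant of $X$ in $\mathcal G_{\overline{\mathbf I}}$: such a $W$ would lie in $\mathit{SCC}_{\mathcal H}(X)\setminus\{X\}\subseteq\mathbf I$, and no edge of $\mathcal G_{\overline{\mathbf I}}$ enters $\mathbf I$. By Lemma 1 at $X$, the test finds independence. ∎

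To construct $\mathcal I_2$, order the vertices within each SCC of $\mathcal H$. For $1\le j\le\zeta$, let

$$\mathbf J_j=\mathbf V\setminus\{\text{the }\min(j,|\mathbf C|)\text{-th vertex of }\mathbf C:\ \mathbf C\text{ an SCC of }\mathcal H\}. \tag{2}$$

By Lemma 3, $\zeta$ is the size of the largest SCC of $\mathcal H$. If $X$ is the $j$-th vertex of its SCC, then $\mathit{SCC}_{\mathcal H}(X)\setminus\mathbf J_j=\{X\}$. So we may take $\mathcal I_2=\{\mathbf J_1,\dots,\mathbf J_\zeta\}$. This completes the proof of the main bound.

**Theorem 2.** *Algorithm 1 learns every DG $\mathcal G$, without prior knowledge of $\zeta$, using at most*

$$s(\chi)+\zeta\ \le\ 2\lceil\log_2\chi\rceil+\zeta$$

*experiments.*

**Remark 1.** If $\mathcal G$ is acyclic, then $\mathcal I_2=\{\varnothing\}$, so $s(\chi)$ experiments suffice. For every $\mathcal G$, the two stages make at most four CI tests per edge of $\mathcal G^{obs}$. Each test conditions only on neighbors of $X$ in $\mathcal G^{obs}$.

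**Remark 2.** In a simple model, the independence supplied by Lemma 1 can also be read off the equations. In the intervened model, the non-descendants of $X$ form a set closed under taking parents. By unique solvability they are functions of their own noises, so the noise of $X$ is independent of $(\mathbf S,Y)$. Since $X$ is a function of $\mathbf S$ and that noise, $X$ is independent of $Y$ given $\mathbf S$.

The only other link between graphs and distributions that the algorithm uses is (1). Theorem 2, and Theorem 3 below, therefore need only *adjacency faithfulness*: variables adjacent in $\mathcal G_{\overline{\mathbf I}}$ are dependent in $P_{do(\mathbf I)}$ given any set of other variables. In that setting, $\mathcal G^{obs}$ joins the pairs that no conditioning set makes independent in the observational distribution.

## 6 Bounded-size Experiment Design

Suppose now that each experiment may target at most $M$ variables, where $\max(1,\zeta-1)\le M<n$. We run Algorithm 1 with $\mathcal K$ the complete DG. Lemmas 3 and 4 still apply, so only the two collections change.

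### 6.1 Stage 1: Balanced Labels

**Proposition 2.** *There is a collection $\mathcal I_1$ of at most $b(n,M)$ sets, each of size at most $M$, such that for all $Y\ne X$ some set contains $Y$ but not $X$.*

*Proof.* Let $a=\lceil n/M\rceil$ and $\ell=\lceil\log_a n\rceil$, and identify $\mathbf V$ with $\{0,\dots,n-1\}$. Write a vertex in base $a$ as $v=\sum_{i<\ell}v_ia^i$ and give it the label

$$(v_0,\ v_0+v_1,\ \dots,\ v_0+v_{\ell-1})\bmod a.$$

For each coordinate and each residue, take the set of vertices whose label has that residue in that coordinate. The labels are distinct, so these $a\ell$ sets distinguish every ordered pair.

Any one coordinate of the label, together with $\lfloor v/a\rfloor$, determines $v$. Hence each set has at most $\lceil n/a\rceil\le M$ elements. ∎

### 6.2 Stage 2: Windows of Equal Length

**Proposition 3.** *Let $w=M-\zeta+3$. There is a collection $\mathcal I_2$ of at most $\zeta(1+\lfloor (n-\zeta)/w\rfloor)$ sets, each of size at most $M$, in which every choice required by Stage 2 can be made.*

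*Proof.* List the vertices in positions $0,\dots,n-1$, one SCC after another, with a largest SCC last. Every SCC then starts at a position at most $n-\zeta$. For $0\le t\le\lfloor(n-\zeta)/w\rfloor$, let $\mathbf B_t$ be the union of the SCCs that start in the window $[tw,(t+1)w)$. Then $|\mathbf B_t|\le w-1+\zeta=M+2$.

Take the sets $\mathbf J_j\cap\mathbf B_t$, with $\mathbf J_j$ as in (2). Each SCC lies inside one $\mathbf B_t$, so these sets provide all the required choices.

Each such set omits one vertex from every SCC in $\mathbf B_t$. Its size is thus at most $M$ if $\mathbf B_t$ contains two or more SCCs, and at most $\zeta-1\le M$ otherwise. ∎

Propositions 2 and 3 give the following.

**Theorem 3.** *If $\max(1,\zeta-1)\le M<n$, then Algorithm 1 learns $\mathcal G$ using at most*

$$\Big\lceil \frac nM\Big\rceil\big\lceil\log_{\lceil n/M\rceil}n\big\rceil+\zeta\Big(1+\Big\lfloor\frac{n-\zeta}{M-\zeta+3}\Big\rfloor\Big)$$

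*experiments of size at most $M$. In particular, the size bound in Theorem 1 is tight.*

**Remark 3.** For $\zeta<n$, Theorem 3 implies the original bound in Table 1. To see this, let $t=\lfloor (n-\zeta)/w\rfloor$. Either $t=0$, or $t(w-1)\le n-\zeta-t\le n-\zeta-1$. In both cases $t\le\lfloor(n-\zeta-1)/(M-\zeta+2)\rfloor$.

For $\zeta=n$, the second term of the original formula vanishes, and that case has to be excluded from it. For example, at $n=\zeta=8$ and $M=7$ the formula gives 6 experiments, whereas Theorem 1 requires 8. Theorem 3 is valid in this case too.

## 7 Related Work

For acyclic models, Eberhardt et al. (2005) obtained logarithmic worst-case bounds on the number of experiments, and Hauser and Bühlmann (2014) based their designs on graph coloring. Hyttinen et al. (2013) connected experiment selection, including for cyclic models, with the combinatorics of separating systems. Proposition 1 is the standard antichain construction from that literature (Spencer, 1970; Cai, 1984). Shanmugam et al. (2015) obtained the bound $b(n,M)$ from balanced labels, and Proposition 2 is a variant of their construction with a closed-form labeling.

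Several methods for acyclic models learn ancestral relations first and direct edges afterwards. Kocaoglu et al. (2017) did so in the presence of latent variables, using a separating system for the first step. Mazaheri et al. (2026) prune a transitive closure by intervening on candidate parents, with $O(n^2)$ experiments. Deleting edges by conditioning on candidate neighbors goes back to the PC algorithm (Spirtes et al., 2000). Adjacency faithfulness was introduced by Ramsey et al. (2006).

Lemma 1 is classical for acyclic graphs (Lauritzen et al., 1990), and we claim no novelty for it. Forré and Mooij (2017) introduced $\sigma$-separation and studied local Markov properties with cycles. The hub argument in Lemma 2 uses the idea behind the virtual edges of Richardson (1996).

The closest work is Mokhtarian et al. (2023). The two-stage plan, the graph $\mathcal H$, and the statements of Lemmas 2 and 3 are theirs. So are the requirements on $\mathcal I_1$ and $\mathcal I_2$, which they formalize as colored and lifted separating systems. What we add is the single second-stage test, the derivation of both stages from Lemma 1, the direct proof of Lemma 2, and the window construction.

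Xu and Zhang (2025) extended that framework to latent confounders. They keep its first stage and use a different second-stage design, for a problem that can require more and larger experiments. Sharifian et al. (2025) studied experiment design for cyclic models that are linear and non-Gaussian. We know of no earlier simplification of the original proof.

## 8 Conclusion and Future Work

A false edge $Y\to X$ is exposed once the local Markov property applies at one of its ends. Intervening on $Y$ achieves this unless $X$ is a descendant of $Y$, and the surviving edges reveal the SCCs. Intervening on the rest of the SCC of $X$ then achieves it for every remaining false edge. Nothing in this argument distinguishes $d$-separation from $\sigma$-separation, which explains why one design serves both.

Two questions remain.

- Theorems 1 and 2 differ by the additive term $s(\chi)$. What is the exact worst-case number of experiments as a function of both $\zeta$ and $\chi$?
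- Lemma 4 needs only that $X\notin\mathbf I$ and that $\mathbf I$ meets every cycle of $\mathcal H$ through $X$. Can this weaker requirement give designs that are close to optimal for each individual graph?
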